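\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\infn}[1]{\|#1\|_{\infty}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\err}{err}

\title{A Short Proof of the Finite-Time Bounds for\\
Average-Reward Fitted Q-Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

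\begin{document}
\maketitle

\begin{abstract}
Lee and Ryu proved that Anchored Fitted Q-Iteration learns a near-optimal policy of a weakly communicating average-reward MDP from offline data with general function approximation. Their proof expands the whole run of the algorithm into nested sums of products of transition matrices. In this work, we give a short proof that needs no such expansion. The Bellman operator is nonexpansive in a seminorm built from the reachable state-action distributions. In this seminorm their error propagation bound, with the same constants, follows from three one-line inductions. One exponential moment then controls the regression step. We recover all four of their sample complexity theorems under the same assumptions. For single-trajectory data, the argument also lowers their bounds from $\tO(\epsilon^{-12})$ and $\tO(\epsilon^{-8})$ to $\tO(\epsilon^{-6})$ and $\tO(\epsilon^{-4})$.
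\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) asks for a good policy when all that is known about the environment is a fixed set of observed transitions. Fitted Q-Iteration approaches this task by replacing each Bellman update with a least-squares fit. Under the average-reward criterion the Bellman operator is not a contraction, so the usual analysis fails. Lee and Ryu \cite{LR} added an anchor step to the method and obtained sample complexity bounds for all weakly communicating Markov decision processes (MDPs).

Their analysis has to bridge two norms. The anchored iteration is understood in the supremum norm, where the Bellman operator is nonexpansive, but regression controls errors only in $L_2$ of the data distribution. They therefore carry pointwise inequalities through all iterations and take norms at the end. This bookkeeping can be avoided, because one seminorm both makes the operator nonexpansive and is dominated by the $L_2$ norm.

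\paragraph{Contribution.}
We give a short, self-contained proof of the main theorem of \cite{LR}, which is Theorem~\ref{thm:iid} both there and here. The algorithm, assumptions, number of iterations and covering radii are unchanged. The proof occupies Appendices~\ref{app:prop} and \ref{app:det}--\ref{app:thm1}. Their other three theorems follow from the same argument and one more lemma, and the two on single-trajectory data improve as shown in Table~\ref{tab:main}.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
\textbf{Theorem} & \textbf{Algorithm} & \textbf{Dataset} & \textbf{Lee and Ryu \cite{LR}} & \textbf{This work}\\
\midrule
\ref{thm:iid} & anchored & IID & $\tO(\epsilon^{-6})$ & $\tO(\epsilon^{-6})$\\
\ref{thm:traj} & anchored & single trajectory & $\tO(\epsilon^{-12})$ & $\tO(\epsilon^{-6})$\\
\ref{thm:iidrel} & relative anchored & IID & $\tO(\epsilon^{-4})$ & $\tO(\epsilon^{-4})$\\
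\ref{thm:trajrel} & relative anchored & single trajectory & $\tO(\epsilon^{-8})$ & $\tO(\epsilon^{-4})$\\
\bottomrule
\end{tabular}
\caption{Dependence of the sample complexity on the accuracy $\epsilon$. Theorems carry the same numbers in both papers.}
\label{tab:main}
\end{table}

\subsection{Preliminaries and notations}

\paragraph{Average-reward MDP.}
The MDP $(\cS,\cA,P,r)$ has finitely many states and actions, transition law $P(\cdot\,|\,s,a)$, and rewards $r(s,a)\in[-R,R]$. A policy $\pi$ induces the stochastic matrix $\cP^\pi((s,a),(s',a'))=P(s'\,|\,s,a)\,\pi(a'\,|\,s')$ on $\cS\times\cA$. Its average reward is the function
\[
g^\pi=\lim_{j\to\infty}\frac1j\sum_{i=1}^j(\cP^\pi)^i r ,
\]
and this limit exists for every finite chain \cite[Appendix A.4]{Put}. We treat functions as column vectors and distributions as row vectors. For a distribution $\omega$, put $\|f\|_{p,\omega}=(\E_\omega|f|^p)^{1/p}$. For $p=\infty$ this means the maximum of $|f|$ on the support of $\omega$.

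\paragraph{Bellman operator.}
For a function $f$ on $\cS\times\cA$, let
\[
Tf(s,a)=r(s,a)+\E_{s'\sim P(\cdot|s,a)}\max_{a'}f(s',a').
\]
Then $T(f+c\one)=Tf+c\one$ for every real $c$. A policy $\pi$ is \emph{greedy} for $f$ if it chooses a maximizer of $f(s,\cdot)$ at each $s$, in which case $Tf=r+\cP^\pi f$.

\begin{assump}[Bellman optimality equation]\label{as:bell}
The optimal average reward $\max_\pi g^\pi$ is a constant function $g^\star$, and some function $Q^\star$ satisfies $TQ^\star=Q^\star+g^\star$.
\end{assump}
This is the structural assumption of \cite{LR}. It holds in every weakly communicating MDP \cite{Put}.

\subsection{Techniques of prior works}

The only earlier proof of these theorems that we know is the original one. We compare with it step by step, and name the sources of the ideas we use.

\paragraph{Error propagation.}
Lemma~3 of \cite{LR} bounds the policy error by double sums of products of the matrices of all intermediate greedy policies and of an optimal policy. Their Lemmas~4--6 then convert this to an $L_p$ bound. We replace these lemmas by a change of norm (Lemma~\ref{lem:norm}). The idea is implicit in the discounted analysis of Chen and Jiang \cite{CJ}, whose one-step recursion passes from one reachable distribution to another. Once it is stated as nonexpansiveness in a seminorm, the argument of Sabach and Shtern \cite{SS} for the Halpern iteration applies. We include that argument in full.

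\paragraph{Regression.}
For IID data, \cite{LR} compares both the fitted function and the best approximation with the true Bellman update. This takes two applications of Bernstein's inequality and a case distinction. We compare the two functions with each other and subtract a multiple of their squared distance, so one one-sided estimate suffices. Such offsets are a standard device for the square loss \cite{LBW,LRS}.

\paragraph{Dependent data.}
For a single trajectory, \cite{LR} develops a separate regression analysis with a slower rate, based on \cite{ASM}. We bound the same quantity as in the IID case. It is subadditive in the dataset, so we can split the trajectory into nearly independent subsequences. This is Yu's blocking method \cite{Yu}, in the interleaved form also used in \cite{TR}.

\section{Anchored Fitted Q-Iteration}

The dataset $D$ consists of $n$ transitions $z_i=(s_i,a_i,s_i')$ with their rewards. For a function $h$ and a transition $z=(s,a,s')$, the regression target is
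\[
y_h(z)=r(s,a)+\max_{a'}h(s',a').
\]
Throughout, $\lambda_k=k/(k+2)$. Algorithm~\ref{alg:anc} is the method of Lee and Ryu. Its anchor is $f_0=0$, so averaging with the anchor amounts to multiplying by $\lambda_k$.

\begin{algorithm}[h]
\caption{Anchored Fitted Q-Iteration (Anc-F-QI) \cite{LR}}\label{alg:anc}
\begin{algorithmic}
\State \textbf{Input:} dataset $D$, iteration count $K$, function spaces $\cF_1,\dots,\cF_K$, and $f_0=0$
\For{$k=1,\dots,K$}
\State $\hat Tf_{k-1}\in\argmin_{f\in\cF_k}\sum_{i=1}^n\big(f(s_i,a_i)-y_{f_{k-1}}(z_i)\big)^2$
\State $f_k=\lambda_k\hat Tf_{k-1}$
\EndFor
\State \textbf{Output:} a greedy policy $\pi_K$ for $f_K$
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions on the function spaces}

\begin{assump}[existence of argmin, star-shaped spaces]\label{as:space}
The minima in the algorithm are attained, and each $\cF_k$ is closed under multiplication by scalars in $[0,1]$.
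\end{assump}
In particular $f_k\in\cF_k$. We write $\cF_0$ for a space containing $f_0$, specified below.

\begin{definition}[inherent Bellman error]
$\displaystyle\epsilon_B=\max_{1\le k\le K}\ \sup_{h\in\cF_{k-1}}\ \inf_{f\in\cF_k}\|f-Th\|_{2,\mu}^2$, where $\mu$ is the state-action distribution of the data.
\end{definition}
Definition~1 of \cite{LR} leaves the distance unspecified. The squared $L_2(\mu)$ distance is the one used in their proofs. Bellman completeness is the case $\epsilon_B=0$, which we do not assume.

\section{Approximate Anchored Q-Value Iteration}\label{sec:apx}

We first study how arbitrary errors $e_k$ propagate through the recursion
\begin{equation}\label{eq:apx}
Q^k=(1-\lambda_k)Q^0+\lambda_k\big(TQ^{k-1}+e_k-c_k\one\big),\qquad k=1,\dots,K .
\end{equation}
The real numbers $c_k$ are also arbitrary. They vanish for Anc-F-QI, and in Section~\ref{sec:rel} they account for the normalization. For a distribution $\rho$ on $\cS\times\cA$, the set of \emph{reachable distributions} is
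\[
\Omega_\rho=\{\rho\,\cP^{\pi_1}\cdots\cP^{\pi_j}\ :\ j\ge1,\ \pi_1,\dots,\pi_j\text{ policies}\}.
\]
We use either of the two coverage conditions of \cite{LR}.

\begin{assump}[uniform stochastic transition]\label{as:tran}
Every row of every $\cP^\pi$ is entrywise at most $C_\mu\,\mu$, where $C_\mu<\infty$.
\end{assump}

\begin{assump}[uniform future state distribution]\label{as:fut}
Every $\omega\in\Omega_\rho$ is entrywise at most $C_{\mu,\rho}\,\mu$, where $C_{\mu,\rho}<\infty$.
\end{assump}

Fix $p\in[1,\infty]$ and define the seminorm
\[
\dn{f}=\sup_{\omega\in\Omega_\rho}\|f\|_{p,\omega}.
\]

\begin{lemma}\label{lem:norm}
Under Assumptions~\ref{as:bell} and \ref{as:fut}, for all functions $f,h$ and every policy $\pi$,
\begin{enumerate}
\item[(i)] $\dn{f}\le C_{\mu,\rho}^{1/p}\|f\|_{p,\mu}$,
\item[(ii)] $\dn{Tf-Th}\le\dn{f-h}$,
\item[(iii)] $\|g^\star-g^\pi\|_{p,\rho}\le\dn{r+\cP^\pi f-f-g^\star}$.
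\end{enumerate}
\end{lemma}

So the data norm dominates the seminorm, $T$ is nonexpansive in it, and a Bellman residual that is small in it certifies a good greedy policy. What remains is a statement about nonexpansive maps. It gives Proposition~1 of \cite{LR} with the same constants.

\begin{proposition}\label{prop:main}
Let $\pi_K$ be greedy for the iterate $Q^K$ of \eqref{eq:apx}. Under Assumptions~\ref{as:bell} and \ref{as:fut},
\[
\|g^\star-g^{\pi_K}\|_{p,\rho}\le C_{\mu,\rho}^{1/p}\Big(\frac{8}{K+2}\|Q^\star-Q^0\|_{p,\mu}+\frac{2K}{3}\max_{1\le k\le K}\|e_k\|_{p,\mu}\Big).
\]
Under Assumptions~\ref{as:bell} and \ref{as:tran}, the same bound with $C_\mu$ in place of $C_{\mu,\rho}$ holds for $\infn{g^\star-g^{\pi_K}}$.
\end{proposition}

The proofs are in Appendix~\ref{app:prop}. The first term bounds the residual of the error-free iteration. The second bounds twice the distance between that iteration and \eqref{eq:apx}.

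\section{Sample complexity of Anchored Fitted Q-Iteration}\label{sec:sample}

We treat both coverage conditions at once by writing
\[
\big(C,\ \err(\pi)\big)=
\begin{cases}
\big(C_\mu,\ \infn{g^\star-g^\pi}\big)&\text{under Assumption~\ref{as:tran}},\\
\big(C_{\mu,\rho},\ \|g^\star-g^\pi\|_{2,\rho}\big)&\text{under Assumption~\ref{as:fut}}.
\end{cases}
\]
From now on, \emph{Assumptions~\ref{as:bell} and \ref{as:space} and one of Assumptions~\ref{as:tran} and \ref{as:fut} are in force}. Fix $\epsilon>0$ and $\delta\in(0,1)$, and put
\[
q=\|Q^\star\|_{2,\mu},\qquad H=\frac{\sqrt C\,q}{\epsilon},\qquad \tau=\frac{\epsilon^4}{10^6\,C^2q^2}.
\]
Lemma~\ref{lem:norm} with $p=2$ and $f=0$ shows that every policy has
\[
\err(\pi)\le 2\sqrt C\,q=2H\epsilon,
\]
because $r-g^\star=(T0-TQ^\star)+Q^\star$. (Under Assumption~\ref{as:tran}, apply the lemma to each point mass $\rho$, as in Appendix~\ref{app:propproof}.) Thus no data are needed when $H<1/2$, and we assume $H\ge1/2$.

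Let $K$ be any integer with $9H\le K\le20H$. This includes both choices made in \cite{LR}, namely $\lceil18H\rceil$ and $\lceil9H\rceil$. Each theorem below concludes that
\begin{equation}\label{eq:goal}
\err(\pi_K)\le\epsilon+K\sqrt{C\epsilon_B}.
\end{equation}

\subsection{Range of the function spaces and the regression error}

\begin{assump}[increasing function range]\label{as:range}
$\cF_0=\{0\}$, and $\infn f\le kR$ for all $f\in\cF_k$.
\end{assump}
We call $B$ a \emph{range bound for step $k$} if $\infn f\le B$ on $\cF_k$ and $R+\infn h\le B$ on $\cF_{k-1}$. Under Assumption~\ref{as:range}, $B=kR$ is one.

The data affect step $k$ through a single number. For a triple $t=(f,f',h)\in\cF_k\times\cF_k\times\cF_{k-1}$, define two functions of a transition $z=(s,a,s')$ by
\[
\Delta_t=(f-y_h)^2-(f'-y_h)^2,\qquad W_t=(f-f')^2,
\]
where $f$ and $f'$ are evaluated at $(s,a)$. Let $\E_z$ average over $(s,a)\sim\mu$ and $s'\sim P(\cdot\,|\,s,a)$, and set
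\begin{equation}\label{eq:phi}
\Phi_k(D)=\sup_t\phi_t,\qquad \phi_t=\E_z\Big[\Delta_t-\frac{W_t}{6}\Big]-\frac1n\sum_{i=1}^n\Delta_t(z_i).
\end{equation}

\begin{lemma}\label{lem:det}
Let $f_0=0\in\cF_0$, and let $f_k=\lambda_k(\hat Tf_{k-1}-c_k\one)\in\cF_k$ for $k=1,\dots,K$ and some reals $c_k$. If $\Phi_k(D)\le100\tau$ for all these $k$, then any greedy policy $\pi_K$ for $f_K$ satisfies \eqref{eq:goal}.
\end{lemma}

This lemma is deterministic, so it serves for both kinds of data. All proofs for this section are in Appendix~\ref{app:sample}.

\subsection{IID dataset}

\begin{assump}[IID dataset]\label{as:iid}
The $z_i$ are independent, with $(s_i,a_i)\sim\mu$ and $s_i'\sim P(\cdot\,|\,s_i,a_i)$.
\end{assump}

\begin{definition}[covering number]
$\cN(\alpha;\cF)$ is the least size of a subset of $\cF$ that comes within $\alpha$ of every member of $\cF$ in the norm $\infn{\cdot}$.
\end{definition}

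\begin{lemma}\label{lem:iid}
Let Assumption~\ref{as:iid} hold, let $B$ be a range bound for step $k$, and suppose that $\cN(\alpha;\cF_k)$ and $\cN(\alpha;\cF_{k-1})$ are at most $N$. With probability at least $1-\delta$,
\[
\Phi_k(D)\le34B\alpha+\frac{96B^2\log(N^3/\delta)}{n}.
\]
\end{lemma}

Lemmas~\ref{lem:det} and \ref{lem:iid} together give the main theorem.

\begin{theorem}\label{thm:iid}
Let Assumptions~\ref{as:range} and \ref{as:iid} (increasing function range, IID dataset) hold, and put
\[
N_\epsilon=\max_{1\le k\le K}\cN\Big(\frac{\epsilon^4}{10^6\,kR\,C^2q^2};\ \cF_k\Big).
\]
If $n\ge3K^2R^2\tau^{-1}\log(KN_\epsilon^3/\delta)$, then Anc-F-QI satisfies \eqref{eq:goal} with probability at least $1-\delta$. The sample complexity is therefore
\[
n=\cO\Big(\frac{R^2C^3\|Q^\star\|_{2,\mu}^4\log(KN_\epsilon/\delta)}{\epsilon^6}\Big).
\]
\end{theorem}

Taking $K=\lceil18H\rceil$ gives both halves of \cite[Theorem~1]{LR}, with $K\sqrt{C\epsilon_B}$ in place of their $3K\sqrt{C\epsilon_B}$.

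\subsection{Single-trajectory dataset}

\begin{assump}[$\beta$-mixing single trajectory]\label{as:traj}
The data follow a behavior policy $\pi_b$, so that $a_i\sim\pi_b(\cdot\,|\,s_i)$ and $s_i'=s_{i+1}\sim P(\cdot\,|\,s_i,a_i)$. The chain $(s_i)$ is stationary with marginal $\nu$, and $\mu(s,a)=\nu(s)\pi_b(a\,|\,s)$. Its mixing coefficients
\[
\beta_j=\sup_{i\ge1}\ \E\sup_{E\in\sigma(s_{i+j},s_{i+j+1},\dots)}\big|\mathbb P(E\,|\,s_1,\dots,s_i)-\mathbb P(E)\big|
\]
satisfy $\beta_j\le\bar\beta\exp(-bj^\kappa)$ for some $\bar\beta,b,\kappa>0$.
\end{assump}
We may take $\bar\beta\ge1$. As in \cite{LR}, the size of the function spaces is now measured by pseudo-dimension.

\begin{definition}[pseudo-dimension]
The pseudo-dimension of $\cF$ is the VC dimension of the family of subgraphs $\{(s,a,c):c\le f(s,a)\}$ with $f\in\cF$. We let $V\ge1$ be an upper bound on the pseudo-dimensions of $\cF_0,\dots,\cF_K$.
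\end{definition}

\begin{lemma}\label{lem:traj}
Let Assumption~\ref{as:traj} hold, let $B$ be a range bound for step $k$, and let $m\ge2$ be an integer. With probability at least $1-\delta-n\beta_{m-1}$,
\[
\Phi_k(D)\le\frac{250B^2m}{n}\Big(3V\log(13n^2|\cA|)+\log\frac m\delta\Big).
\]
\end{lemma}

This bound decays like $1/n$ for fixed $m$, whereas \cite[Lemma~2]{LR} gives $1/\sqrt n$. We use it with
\begin{equation}\label{eq:mL}
m=1+\Big\lceil\Big(\frac1b\log\frac{2Kn\bar\beta}{\delta}\Big)^{1/\kappa}\Big\rceil,\qquad
L=3V\log(13n^2|\cA|)+\log\frac{2Km}{\delta},
\end{equation}
both of which grow polylogarithmically in $n$.

\begin{theorem}\label{thm:traj}
Let Assumptions~\ref{as:range} and \ref{as:traj} (increasing function range, $\beta$-mixing single trajectory) hold. If $n\ge3K^2R^2\tau^{-1}mL$, then Anc-F-QI satisfies \eqref{eq:goal} with probability at least $1-\delta$. The sample complexity is therefore
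\[
n=\tO\Big((1+b^{-1/\kappa})\,V\,\frac{R^2C^3\|Q^\star\|_{2,\mu}^4}{\epsilon^6}\Big).
\]
\end{theorem}

Here $\tO$ hides constants depending on $\kappa$ and logarithmic factors, none of which involves $|\cS|$. The full bound in \cite[Appendix~D]{LR} contains the square of the displayed fraction. That fraction equals $C(R/\epsilon)^2H^4$, which is at least $1/64$ in the nontrivial range $\epsilon\le2R$. Hence Theorem~\ref{thm:traj} implies \cite[Theorem~2]{LR}.

\section{Relative Anchored Fitted Q-Iteration}\label{sec:rel}

The relative method of \cite{LR}, called R-Anc-F-QI, uses one space $\cF_0=\dots=\cF_K=\cF$. It replaces the second line in the loop of Algorithm~\ref{alg:anc} by
\[
f_k=\lambda_k\big(\hat Tf_{k-1}-c_k\one\big),\qquad c_k=\tfrac12\big(\max\hat Tf_{k-1}+\min\hat Tf_{k-1}\big).
\]

\begin{assump}[normalized and bounded function space]\label{as:rel}
Every $f\in\cF$ satisfies $f-\frac12(\max f+\min f)\one\in\cF$ and $\infn f\le2\infn{Q^\star}$.
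\end{assump}

Lemma~\ref{lem:det} already allows the constants $c_k$. The only change is that $B_\star=R+2\infn{Q^\star}$ is now a range bound for every step.

\begin{theorem}\label{thm:iidrel}
Let Assumptions~\ref{as:iid} and \ref{as:rel} (IID dataset, normalized and bounded function space) hold, and put $N_\epsilon=\cN(2\tau/B_\star;\cF)$. If $n\ge3B_\star^2\tau^{-1}\log(KN_\epsilon^3/\delta)$, then R-Anc-F-QI satisfies \eqref{eq:goal} with probability at least $1-\delta$. The sample complexity is therefore
\[
n=\cO\Big(\frac{(R+\infn{Q^\star})^2C^2\|Q^\star\|_{2,\mu}^2\log(KN_\epsilon/\delta)}{\epsilon^4}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:trajrel}
Let Assumptions~\ref{as:traj} and \ref{as:rel} ($\beta$-mixing single trajectory, normalized and bounded function space) hold. If $n\ge3B_\star^2\tau^{-1}mL$, then R-Anc-F-QI satisfies \eqref{eq:goal} with probability at least $1-\delta$. The sample complexity is therefore
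\[
n=\tO\Big((1+b^{-1/\kappa})\,V\,\frac{(R+\infn{Q^\star})^2C^2\|Q^\star\|_{2,\mu}^2}{\epsilon^4}\Big).
\]
\end{theorem}

The covering radius in \cite[Theorem~3]{LR} is $\epsilon^4/\big(10^6C^2(R+\infn{Q^\star})\infn{Q^\star}^2\big)\le2\tau/B_\star$, so our covering number is no larger than theirs. Their bound also has $C^3\infn{Q^\star}^2$ where ours has $C^2\|Q^\star\|_{2,\mu}^2$. Since $C\ge1$, Theorem~\ref{thm:iidrel} implies their Theorem~3. Theorem~\ref{thm:trajrel} implies their Theorem~4 for the reason given after Theorem~\ref{thm:traj}.

\section{Conclusion}

The sample complexity bounds of Lee and Ryu follow from two facts. The Bellman operator is nonexpansive in the largest of the $L_p$ norms over reachable distributions, and the regression error is controlled by the one-sided supremum \eqref{eq:phi}. The same argument gives single-trajectory data the IID exponents in $\epsilon$.

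Our results keep the limitations of the original ones. They need full coverage, and the choice of $K$ depends on $C$ and $\|Q^\star\|_{2,\mu}$. We do not know whether the exponents $6$ and $4$ are optimal for these algorithms.

\appendix

\section{Prior works}

\paragraph{Anchored iterations.}
Anchoring is due to Halpern \cite{Hal}, and the $\cO(1/k)$ bound on the residual with weights $k/(k+2)$ is due to Sabach and Shtern \cite{SS}. Bravo and Contreras \cite{BC} treat inexact evaluations in a general norm, and Wang and Atia \cite[Lemma~G.1]{WA} treat approximate fixed points. Applications to tabular average-reward MDPs include \cite{BC,LRvi,LBC}. We claim no new result on the Halpern iteration itself.

\paragraph{Offline reinforcement learning.}
The $L_p$ analysis of discounted approximate value iteration through products of transition matrices, and the two coverage conditions, go back to Munos \cite{Mun} and Munos and Szepesv\'ari \cite{MS}. The proof in \cite{LR} adapts that method to the anchored iteration. Ours is closer to the recursion of \cite{CJ}.

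\paragraph{Single trajectories.}
The $\beta$-mixing data model comes from \cite{ASM}. Lee, Ryu, and Aggarwal \cite{LRA} obtain $\tO(\epsilon^{-2})$ from one trajectory in weakly communicating MDPs. Their method is tabular and its bound depends on the smallest stationary probability, so it does not cover the theorems here.

\section{Preliminaries}

We use Jensen's and Markov's inequalities, the bound $e^x\le1+x+x^2$ for $|x|\le1$, and the bound $\cosh x\le e^{x^2/2}$. The next result is needed only for single-trajectory data.

\begin{fact}[Sauer's lemma \cite{Sau}]\label{fact:sauer}
A family of sets of VC dimension at most $V$ has at most $\sum_{i=0}^V\binom Mi\le(M+1)^V$ distinct intersections with a given set of $M$ points.
\end{fact}

\section{Omitted proofs in Section \ref{sec:apx}}\label{app:prop}

\subsection{Proof of Lemma \ref{lem:norm}}

\begin{proof}
Part (i) is immediate from Assumption~\ref{as:fut}. For the other parts we use that $\|Mu\|_{p,\omega}\le\|u\|_{p,\omega M}$ for every stochastic matrix $M$, by Jensen's inequality.

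(ii) Let the policy $\sigma$ be greedy for $|f-h|$. Since $|\max f(s',\cdot)-\max h(s',\cdot)|\le\max|f-h|(s',\cdot)$, we have $|Tf-Th|\le\cP^\sigma|f-h|$. If $\omega\in\Omega_\rho$, then $\omega\cP^\sigma\in\Omega_\rho$, and so
\[
\|Tf-Th\|_{p,\omega}\le\|f-h\|_{p,\omega\cP^\sigma}\le\dn{f-h}.
\]

(iii) Put $u=r+\cP^\pi f-f-g^\star$. The averages $\frac1j\sum_{i=1}^j(\cP^\pi)^iu$ converge to $g^\pi-g^\star$, because $g^\star$ is constant and the terms containing $f$ telescope (cf.\ \cite[Theorem~8.5.5]{Put}). Each summand satisfies $\|(\cP^\pi)^iu\|_{p,\rho}\le\|u\|_{p,\rho(\cP^\pi)^i}\le\dn u$, hence so does the limit.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:propproof}

\begin{proof}
A reachable distribution is a mixture of rows of some $\cP^\pi$. So Assumption~\ref{as:tran} gives Assumption~\ref{as:fut} with constant $C_\mu$ for every $\rho$, and the second claim follows from the first by letting $\rho$ range over the point masses. We prove the first.

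Changing the $c_k$ while keeping the $e_k$ fixed shifts each $Q^k$ by a constant, so $\pi_K$ stays greedy. We may therefore take $c_k\one=g^\star$. The map $\bar Tf=Tf-g^\star$ fixes $Q^\star$ and is nonexpansive by Lemma~\ref{lem:norm}(ii). Let
\[
x^0=Q^0,\qquad x^k=(1-\lambda_k)x^0+\lambda_k\bar Tx^{k-1}\quad(k\ge1)
\]
be the error-free iteration, and put $d=\dn{Q^0-Q^\star}$ and $\eta=\max_k\dn{e_k}$. We show by induction that
\[
\text{(a) }\dn{Q^k-x^k}\le\frac{k\eta}{3},\qquad
\text{(b) }\dn{x^k-Q^\star}\le d,\qquad
\text{(c) }\dn{x^{k+1}-x^k}\le\frac{4d}{k+4}.
\]
Claims (a) and (b) are trivial for $k=0$, and their induction steps are
\[
\dn{Q^k-x^k}\le\frac{k}{k+2}\Big(\frac{(k-1)\eta}{3}+\eta\Big)=\frac{k\eta}{3},\qquad
\dn{x^k-Q^\star}\le(1-\lambda_k)d+\lambda_kd=d.
\]
By (b), $\dn{\bar Tx^k-x^0}\le2d$ for all $k$. In particular $\dn{x^1-x^0}\le2d/3$, which starts (c). For its induction step, write
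\[
x^{k+1}-x^k=\lambda_k(\bar Tx^k-\bar Tx^{k-1})+(\lambda_{k+1}-\lambda_k)(\bar Tx^k-x^0)
\]
to obtain
\[
\dn{x^{k+1}-x^k}\le\frac{k}{k+2}\cdot\frac{4d}{k+3}+\frac{2\cdot 2d}{(k+2)(k+3)}=\frac{4d\,(k+1)}{(k+2)(k+3)}\le\frac{4d}{k+4}.
\]

Now $\bar Tx^K-x^K=(x^{K+1}-x^K)+\frac{2}{K+3}(\bar Tx^K-x^0)$ has seminorm at most $8d/(K+2)$. Since $\pi_K$ is greedy for $Q^K$, Lemma~\ref{lem:norm}(iii) and (a) give
\[
\|g^\star-g^{\pi_K}\|_{p,\rho}\le\dn{\bar TQ^K-Q^K}\le\dn{\bar Tx^K-x^K}+2\dn{Q^K-x^K}\le\frac{8d}{K+2}+\frac{2K\eta}{3}.
\]
Bounding $d$ and $\eta$ by Lemma~\ref{lem:norm}(i) finishes the proof.
\end{proof}

\section{Omitted proofs in Section \ref{sec:sample}}\label{app:sample}

\subsection{Proof of Lemma \ref{lem:det}}\label{app:det}

\begin{proof}
The $f_k$ follow \eqref{eq:apx} with $Q^0=0$ and $e_k=\hat Tf_{k-1}-Tf_{k-1}$. Take $t=(\hat Tf_{k-1},f',f_{k-1})$ with any $f'\in\cF_k$, and put $e'=f'-Tf_{k-1}$. The conditional mean of $y_h$ given $(s,a)$ is $Th(s,a)$, so
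\[
\E_z\Delta_t=\|e_k\|_{2,\mu}^2-\|e'\|_{2,\mu}^2,\qquad
\E_zW_t=\|e_k-e'\|_{2,\mu}^2\le2\|e_k\|_{2,\mu}^2+2\|e'\|_{2,\mu}^2 .
\]
Also $\sum_i\Delta_t(z_i)\le0$, because $\hat Tf_{k-1}$ minimizes the empirical loss. Hence
\[
\tfrac23\|e_k\|_{2,\mu}^2-\tfrac43\|e'\|_{2,\mu}^2\le\phi_t\le100\tau.
\]
Taking the infimum over $f'$ gives $\|e_k\|_{2,\mu}\le\sqrt{150\tau+2\epsilon_B}\le\frac32(10\sqrt\tau+\sqrt{\epsilon_B})$. Since $\sqrt C\,q=H\epsilon$ and $10\sqrt{C\tau}=\epsilon/(100H)$, Proposition~\ref{prop:main} with $p=2$ yields
\[
\err(\pi_K)\le\Big(\frac{8H}{K}+\frac{K}{100H}\Big)\epsilon+K\sqrt{C\epsilon_B}.
\]
The bracket is convex in $K/H$ and less than $1$ at both ends of $[9,20]$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:iid}}

\begin{proof}
Since $\Delta_t=(f-f')(f+f'-2y_h)$ and $|f|,|f'|,|y_h|\le B$, we have $\Delta_t^2\le16B^2W_t$. Let $\theta=1/(96B^2)$. Then $|\theta\Delta_t|\le1$, and so
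\[
\E_ze^{-\theta\Delta_t}\le1-\theta\,\E_z\Delta_t+16\theta^2B^2\,\E_zW_t\le\exp\big(-\theta\,\E_z[\Delta_t-W_t/6]\big).
\]
By independence, $\E e^{\theta n\phi_t}\le1$ for each fixed $t$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\phi_t\le\log(N^3/\delta)/(\theta n)$ for all of the at most $N^3$ triples formed from the $\alpha$-covers.

Now move each entry of an arbitrary triple to a cover point within distance $\alpha$. Each of $f-y_h$, $f'-y_h$ and $f-f'$ stays in $[-2B,2B]$ and moves by at most $2\alpha$, so its square moves by at most $8B\alpha$. Thus $\Delta_t$ moves by at most $16B\alpha$ and $W_t$ by at most $8B\alpha$, and $\phi_t$ moves by at most $(16+\frac86+16)B\alpha\le34B\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iid}}\label{app:thm1}

\begin{proof}
At step $k$, take $B=kR$ and $\alpha=2\tau/(kR)$. The radius for $\cF_k$ in the definition of $N_\epsilon$ is $\tau/(kR)\le\alpha$. The radius for $\cF_{k-1}$ is $\tau/((k-1)R)\le\alpha$ if $k\ge2$, and $\cF_0$ is a single point. So Lemma~\ref{lem:iid} applies with $N=N_\epsilon$ and gives $\Phi_k(D)\le68\tau+32\tau$ with probability at least $1-\delta/K$. A union bound over $k$ and Lemma~\ref{lem:det} give \eqref{eq:goal}. The stated order of $n$ follows from $K\le20H$.
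\end{proof}

\subsection{Proof of Lemma \ref{lem:traj}}

\begin{proof}
Put $N=(13n^2|\cA|)^V$.

\emph{Step 1: independent data.} We show that under Assumption~\ref{as:iid},
\begin{equation}\label{eq:vc}
\mathbb P\big(n\Phi_k(D)>250B^2\log(N^3/\delta)\big)\le\delta .
\end{equation}
We adapt the proof of Lemma~\ref{lem:iid} by the classical symmetrization argument, so that a cover is needed only on the sample. Let $\tilde z_1,\dots,\tilde z_n$ be an independent copy of the data, and let $\theta=1/(216B^2)$. By Jensen's inequality,
\[
\E e^{\theta n\Phi_k(D)}\le\E\sup_t\exp\Big(\theta\sum_{i=1}^n\big[\Delta_t(\tilde z_i)-\tfrac16W_t(\tilde z_i)-\Delta_t(z_i)\big]\Big).
\]
The right side does not change if each pair $z_i,\tilde z_i$ is swapped independently with probability $1/2$. Condition on the $2n$ transitions, so that only the swaps are random. With $u_t=\Delta_t-W_t/12$, the $i$th summand takes the two values
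\[
\pm\big(u_t(\tilde z_i)-u_t(z_i)\big)-\tfrac1{12}\big(W_t(z_i)+W_t(\tilde z_i)\big)
\]
with equal probability. Since $|u_t|\le(4B+B/6)|f-f'|$, we have $u_t^2\le18B^2W_t$, and therefore
\[
\cosh\big(\theta(u_t(\tilde z_i)-u_t(z_i))\big)\le e^{\theta^2(u_t(z_i)^2+u_t(\tilde z_i)^2)}\le e^{\theta(W_t(z_i)+W_t(\tilde z_i))/12}.
\]
So for each fixed $t$ the exponential has conditional mean at most $1$.

The summands depend on $f,f',h$ only through their values on a set $Y$ of at most $4n|\cA|$ state-action pairs. Group the functions of $\cF_k$, and likewise those of $\cF_{k-1}$, according to the intersection of their subgraph with $Y\times\{jB/n:j=-n,\dots,n\}$. This set has at most $12n^2|\cA|$ points, so by Fact~\ref{fact:sauer} each space splits into at most $N$ groups. Two functions in one group differ by at most $B/n$ on $Y$. As in the proof of Lemma~\ref{lem:iid}, replacing $f,f',h$ by fixed representatives of their groups changes each summand by at most $34B^2/n$. Hence $\E e^{\theta n\Phi_k(D)}\le N^3e^{34\theta B^2}$. By Markov's inequality, $n\Phi_k(D)\le34B^2+216B^2\log(N^3/\delta)$ with probability at least $1-\delta$. This gives \eqref{eq:vc}, as $\log(N^3/\delta)\ge1$.

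\emph{Step 2: a trajectory.} Split $D$ into the subsequences $D_j=(z_i:i\equiv j\bmod m)$, of lengths $n_j$, and discard any empty ones. A supremum of sums is at most the sum of the suprema, so
\begin{equation}\label{eq:sub}
n\Phi_k(D)\le\sum_jn_j\Phi_k(D_j).
\end{equation}
By the Markov property, the law of $s_{i+m}$ given $z_1,\dots,z_i$ is its law given $s_1,\dots,s_{i+1}$. Its expected total variation distance from $\nu$ is thus at most $\beta_{m-1}$. The transition $z_{i+m}$ is generated from $s_{i+m}$ by a fixed kernel, so the same bound holds between the conditional law of $z_{i+m}$ and its stationary law. By induction on its length, $D_j$ is within total variation distance $n_j\beta_{m-1}$ of an IID dataset.

Now apply \eqref{eq:vc} with sample size $n_j\le n$ and failure probability $\delta/m$. It shows that $n_j\Phi_k(D_j)\le250B^2\log(mN^3/\delta)$ except with probability $\delta/m+n_j\beta_{m-1}$. A union bound over $j$ and \eqref{eq:sub} complete the proof.
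\end{proof}

\subsection{Proof of Theorem \ref{thm:traj}}

\begin{proof}
The choice \eqref{eq:mL} gives $n\beta_{m-1}\le\delta/(2K)$. Apply Lemma~\ref{lem:traj} with $B=KR$ and with $\delta/(2K)$ in place of $\delta$. For each $k$, with probability at least $1-\delta/K$,
\[
\Phi_k(D)\le250B^2mL/n\le100\tau .
\]
A union bound over $k$ and Lemma~\ref{lem:det} give \eqref{eq:goal}.
\end{proof}

\section{Omitted proofs in Section \ref{sec:rel}}

By Assumptions~\ref{as:space} and \ref{as:rel}, all iterates of R-Anc-F-QI lie in $\cF$, including $f_0=0$. By Lemma~\ref{lem:det} and a union bound, it suffices to show for each $k$ that $\Phi_k(D)\le100\tau$ with probability at least $1-\delta/K$.

\subsection{Proof of Theorem \ref{thm:iidrel}}

\begin{proof}
Apply Lemma~\ref{lem:iid} with $B=B_\star$, $\alpha=2\tau/B_\star$, $N=N_\epsilon$, and $\delta/K$ in place of $\delta$. It gives $\Phi_k(D)\le68\tau+32\tau$.
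\end{proof}

\subsection{Proof of Theorem \ref{thm:trajrel}}

\begin{proof}
Apply Lemma~\ref{lem:traj} with $B=B_\star$ and $\delta/(2K)$ in place of $\delta$, and recall that $n\beta_{m-1}\le\delta/(2K)$. It gives $\Phi_k(D)\le250B_\star^2mL/n\le100\tau$.
\end{proof}

\end{document}
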